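\documentclass[reprint,amsmath,amssymb,aps,prd]{revtex4-1}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\D}{{\cal D}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\km}{\kappa_{\rm max}}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}

\title{Scalar field restricted Boltzmann machine with node-dependent masses:\\ momentum cutoff, Peierls instability and decimation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Gaussian restricted Boltzmann machine with one mass parameter and fewer hidden than visible nodes is known to act as an ultraviolet regulator. We ask whether it still does so when each visible node learns its own mass. For a free massive scalar field on a periodic $d$-dimensional hypercubic lattice, we study the global infimum of the Kullback-Leibler divergence per node, in the thermodynamic limit at fixed filling $\alpha=N_h/N_v$. In $d\geq2$, for sufficiently small filling and lattice mass, we prove that the uniform momentum cutoff is optimal among all mass profiles. In $d=1$ it is not optimal at any $0<\alpha<1$, due to a Peierls instability. In every dimension the infimum vanishes if and only if $\alpha\geq1/2$, and at $\alpha=1/2$ optimal machines decimate in real space, with masses diverging in a local checkerboard pattern. For a light field in $d\geq2$ there is hence a transition away from the momentum cutoff at a filling strictly between 0 and 1/2.
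\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Generative models from machine learning are increasingly analysed with the methods of statistical physics and lattice field theory. The restricted Boltzmann machine (RBM) is a convenient case, being a lattice model itself, and it has often been asked whether its hidden layer performs a renormalisation group transformation. A real-space interpretation was proposed in Ref.~\cite{Mehta} and questioned in Ref.~\cite{Koch}, while Ref.~\cite{Bradde} relates principal components to momentum shells. For scalar fields with quadratic potentials, Aarts, Lucini and Park \cite{Aarts} gave a definite answer, see also Refs.~\cite{Karakida,Decelle}. An RBM with $N_v$ visible and $N_h<N_v$ hidden nodes learns at most the $N_h$ lowest eigenvalues of the target kernel and replaces the others by its mass parameter $\mu^2$. It is an ultraviolet regulator in momentum space.

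In Ref.~\cite{Aarts} all visible nodes have the same mass, on the grounds that the weights can supply any node dependence. This is correct for $N_h\geq N_v-1$. In the regulating regime, however, it is a restriction, and one that the bipartite graph does not require. Since $\mu^2$ plays the role of the cutoff, lifting it lets the machine choose its cutoff locally. Given translation-invariant data, does it then still choose a uniform momentum cutoff?

With one mass the model is probabilistic principal component analysis, whose optimum is known \cite{Tipping}. With node-dependent masses it is maximum-likelihood factor analysis. The weights can still be eliminated \cite{Joreskog,Khamaru}, but the remaining problem is nonconvex. The algorithm of Ref.~\cite{Khamaru} is guaranteed to reach stationary points only, and closely related decomposition problems are NP-hard \cite{Tuncel}. Breaking of translation symmetry in trained RBMs has been studied for Ising and XY data, with non-Gaussian nodes \cite{Harsh}. We are not aware of an earlier determination of the global optimum with free masses, for a lattice field and an extensive number of hidden nodes.

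In this paper we consider the free nearest-neighbour field with mass $m>0$ in $d$ dimensions, in the thermodynamic limit at fixed filling $\alpha=N_h/N_v\in(0,1)$. Let $e(\alpha)$ be the infimum of the Kullback-Leibler (KL) divergence per node, and $e_0(\alpha)>0$ its value when the masses are forced to be equal. Our conclusions are as follows.
\begin{itemize}
\item For $d\geq2$, with $m$ and $\alpha$ sufficiently small, $e(\alpha)=e_0(\alpha)$. Optimal machines have asymptotically uniform masses and the regulated spectrum of Ref.~\cite{Aarts}.
\item For $d=1$, $e(\alpha)<e_0(\alpha)$ for every $m$ and $\alpha$.
\item For every $d$ and $m$, $e(\alpha)=0$ precisely when $\alpha\geq1/2$. At $\alpha=1/2$, optimal machines have a local checkerboard of finite and diverging masses.
\end{itemize}
These statements follow from reading the divergence as the energy of $N_h$ free fermions coupled to a classical field, the mass profile. The second is then a Peierls instability \cite{Peierls}. The first is the main result. It concerns arbitrary mass profiles and needs no spectral gap. Its proof adapts the positive-density Lieb-Thirring inequality of Frank, Lewin, Lieb and Seiringer \cite{FLLS}, which uses an idea of Rumin \cite{Rumin}. The additional step is a comparison argument that removes very heavy and very light nodes.

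The model is set up in Sec.~\ref{sec:model}. Half filling is treated in Sec.~\ref{sec:half}, one dimension in Sec.~\ref{sec:peierls} and small filling in Sec.~\ref{sec:cutoff}. Open questions are collected in the final section. Appendix~\ref{app:limit} establishes the thermodynamic limit and Appendix~\ref{app:dos} bounds a density of states.

\section{Node-dependent masses on a bipartite graph}
\label{sec:model}

We write $N=N_v=L^d$ and $n=N_h$, and take the action
\be
S(\phi,h)=\frac12\sum_i\mu_i^2\phi_i^2+\frac12h^Th-\phi^TWh .
\ee
Variances of the hidden nodes have been absorbed in the $N\times n$ matrix $W$. The kernel on the visible layer is
\be
K=M-WW^T,\qquad M={\rm diag}(\mu_i^2),
\ee
and is required to be positive definite.

The target lives on a periodic lattice, with $L$ a multiple of four. Its kernel is $K_\phi=\kb-A$, where $A$ is the adjacency matrix and $\kb=2d+m^2$. The eigenvalues are
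\be
\kappa(p)=m^2+\sum_{\nu=1}^d(2-2\cos p_\nu)\leq\km=4d+m^2 .
\ee
The mass $m>0$ is fixed as $L\to\infty$, and the propagator $C=K_\phi^{-1}$ is known exactly. The loss $\D$ is the KL divergence from the target to the model,
\begin{align}
2\D&=\tr KC-\log\det KC-N\nonumber\\
&=\tr f(C^{1/2}KC^{1/2}),\label{eq:loss}
\end{align}
where $f(y)=y-1-\log y\geq0$. Below we use standard eigenvalue inequalities, which can all be found in Ref.~\cite{Bhatia}.

\subsection{Eliminating the weights}

We first recall the optimisation over $W$ \cite{Joreskog,Khamaru}. Let $Y=M^{1/2}CM^{1/2}$ have eigenvalues $y_1\geq y_2\geq\ldots$, and write $K=M^{1/2}(1-b)M^{1/2}$, with $0\leq b<1$ of rank at most $n$. Then $2\D=\tr f(Y)-\tr bY-\log\det(1-b)$. By von Neumann's trace inequality, $\tr bY\leq\sum_jb_jy_j$ for equally ordered eigenvalues. Optimising each $b_j$ gives
\be\label{eq:fermi}
\min_W2\D=\tr f(Y)-\sum_{j\leq n}f_+(y_j),
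\ee
where $f_+(y)=f(\max(y,1))$ is convex and nondecreasing. The last term is the ground-state energy of $n$ fermions with one-particle Hamiltonian $-f_+(Y)$.

It is useful to introduce a chemical potential $f(\zeta)$, with $\zeta\geq1$. Equation (\ref{eq:fermi}) gives
\be\label{eq:grand}
\min_{n,W}\,[2\D+nf(\zeta)]=\tr f(\min(Y,\zeta)).
\ee
Note that $f(\min(y,\zeta))$ is a Lipschitz function of $\log y$, with constant $\zeta$.

\subsection{Uniform masses and the thermodynamic limit}

For equal masses, Eq.~(\ref{eq:fermi}) is minimal when $\mu^2$ is the harmonic mean of the $N-n$ largest eigenvalues of $K_\phi$ \cite{Tipping}. Let $L\to\infty$ with $n/N\to\alpha\in(0,1)$, and let $\int_p$ denote the normalised integral over the Brillouin zone. The Fermi level $\kappa_F$ and the optimal mass $\mu_0$ are given by
\be\label{eq:mu0}
\int_{\kappa(p)<\kappa_F}1=\alpha,\qquad
\int_{\kappa(p)>\kappa_F}\frac{1}{\kappa(p)}=\frac{1-\alpha}{\mu_0^2}.
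\ee
We set $x(p)=\mu_0^2/\kappa(p)$ and $x_F=\mu_0^2/\kappa_F>1$. The loss per node is then
\be
e_0(\alpha)=\frac12\int_{x(p)<x_F}f(x(p)),
\ee
which is continuous and positive on $[0,1)$. This is the regulator of Ref.~\cite{Aarts}, at its best value of $\mu^2$.

With free masses we define
\be
e(\alpha)=\lim_{L\to\infty}\frac1N\inf_{M,W}\D\leq e_0(\alpha).
\ee
Appendix~\ref{app:limit} shows that the limit exists and is convex in $\alpha$. A sequence of machines is called {\em optimal} if $n/N\to\alpha$ and $\D/N\to e(\alpha)$. It will be convenient to write
\be
u_i=\mu_i^2/\mu_0^2=1+V_i,
\ee
and to regard $u$ and $V$ also as diagonal matrices.

\section{Decimation at half filling}
\label{sec:half}

\subsection{An explicit solution}

The even-odd decomposition of the lattice suggests a different use of the hidden layer. Let $P_e$ project on the even sites, and let $\delta_a$ be the unit vector at site $a$. Attach one hidden node to each even site $a$, with
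\be\label{eq:decim}
W_{\cdot a}=\tau^{1/2}\delta_a+\tau^{-1/2}A\delta_a,\qquad M=\kb+\tau P_e .
\ee
Since $P_eA+AP_e=A$, we have
\be
K=K_\phi-\tau^{-1}AP_eA ,
\ee
so that $\D\to0$ as $\tau\to\infty$. In this limit $h_a/\sqrt\tau$ is a copy of $\phi_a$: the machine decimates.

The construction only needs $L$ to be even. It therefore covers all the free-field examples of regularisation by $N_h$ in Ref.~\cite{Aarts}, each of which has $n\geq N/2$. For instance, on the $4\times4$ lattice with $m^2=4$ and $n=8$, the best uniform mass gives $\D\approx0.038$, whereas the infimum is zero.

Diverging masses, known as Heywood cases in factor analysis \cite{Heywood}, are essential here. If $K=K_\phi$, then $WW^T=M-\kb+A$. Conjugating with the matrix $\Gamma=2P_e-1$ gives a positive semidefinite irreducible matrix with nonpositive off-diagonal entries. By the Perron-Frobenius theorem its kernel is at most one-dimensional, and hence $n\geq N-1$.

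\subsection{Fewer hidden nodes}

Now let $r=N/2-n>0$. Let $I$ be the set of sites whose first coordinate is 0 or 1 modulo 4, and $I^c$ its complement. The block $A_{II^c}$ is a permutation matrix, while $K_{II^c}=-(WW^T)_{II^c}$ has rank at most $n$. Choose orthonormal $v_1,\ldots,v_r$ on $I^c$ with $K_{II^c}v_a=0$, and let $w_a=A_{II^c}v_a$. The matrix $G=\sum_a(v_aw_a^T+w_av_a^T)$ satisfies
\be
\tr KG=0,\quad\tr G^2=-\tr K_\phi G=2r,\quad\|G\|=1 .
\ee
Put $\Sigma=C-G/(2\km^2)$ and $Z=K_\phi^{1/2}\Sigma K_\phi^{1/2}-1$. Then $\|Z\|\leq1/2$, so $\Sigma$ is positive definite. Moreover $\tr Z=r/\km^2$ and $\tr Z^2\leq r/(2\km^2)$. Using $\tr K\Sigma=\tr KC$ we find
\begin{align}
2\D&=\tr f(\Sigma^{1/2}K\Sigma^{1/2})+\log\det(1+Z)\nonumber\\
&\geq\tr Z-\tr Z^2\geq\frac{r}{2\km^2}.\label{eq:lower}
\end{align}

\subsection{The mass profile}

Next we show that decimation is the only way to reach a vanishing loss at half filling. Assume that $n\leq N/2+o(N)$ and $\D=o(N)$, and write $E=K-K_\phi$. If $z_j$ are the eigenvalues of $C^{1/2}KC^{1/2}$, the trace norm obeys $\|E\|_1\leq\km\sum_j|z_j-1|$. For each $\delta>0$, the ratio $f(z)/|z-1|$ is bounded away from zero on $|z-1|\geq\delta$. Hence $\|E\|_1=o(N)$.

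Let $P$ project on the kernel of
\be
B=WW^T=(M-\kb)+A-E ,
\ee
and put $a_i=P_{ii}$, so that $\sum_ia_i\geq N/2-o(N)$. Sums over $i\sim j$ will run over ordered pairs of neighbours.

Let $\Theta_{ij}$ be the fractional overlap of two cubes of side $R<L/2$, based at $i$ and $j$. This is a Gram matrix of norm $R^d$, with $\Theta_{ii}=1$ and $\Theta_{ij}=1-1/R$ for neighbours. Hence $H_{ij}=\Gamma_{ii}\Gamma_{jj}\sqrt{a_ia_j}\,\Theta_{ij}$ is positive semidefinite, has norm at most $R^d$, and has the same diagonal as $P$. The masses therefore drop out of the inequality $\tr B(H-P)\geq0$, which gives
\be
\sum_{i\sim j}\big(\sqrt{a_ia_j}+P_{ij}\big)\leq\frac{2dN}{R}+(R^d+1)\|E\|_1 .
\ee
Each term on the left is nonnegative. Since $R$ is arbitrary, the sum is $o(N)$.

From $P^2=P$ we have $a_i(1-a_i)\geq\sum_{j:j\sim i}P_{ij}^2$. Also $P_{ij}^2\geq a_ia_j-2(\sqrt{a_ia_j}+P_{ij})$. It follows that
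\be
\sum_{i\sim j}a_ia_j\leq\sum_ia_i(1-a_i)+o(N).
\ee
We insert this in the identity
\begin{align}
&\sum_{i\sim j}(a_i+a_j-1)^2+4d\sum_ia_i(1-a_i)\nonumber\\
&\qquad=2\sum_{i\sim j}a_ia_j+2d\Big(N-2\sum_ia_i\Big).
\end{align}
As $4d>2$, both sums on the left are $o(N)$. Thus all but $o(N)$ bonds join a site with $a_i=1-o(1)$ to a site with $a_j=o(1)$.

The sums $\sum_i|(EP)_{ii}|$, $\sum_i|E_{ii}|$ and $\sum_{i\sim j}|E_{ij}|$ are at most $2d\|E\|_1$. After discarding another $o(N)$ bonds, their terms are therefore $o(1)$. On a remaining bond, $(BP)_{ii}=0$ reads
\be
(\mu_i^2-\kb)a_i=(EP)_{ii}-\sum_{k:k\sim i}P_{ik}=o(1),
\ee
where we used $P_{ik}^2\leq a_i(1-a_i)$. Hence $\mu_i^2\to\kb$, $B_{ii}\to0$ and $B_{ij}\to1$. Positivity of $K$ and $B$ then forces $\mu_j^2>B_{jj}\geq B_{ij}^2/B_{ii}\to\infty$.

We collect these findings. The upper bound below follows from convexity, $e(1/2)=0$ and $e(\alpha)\leq e_0(0)$.

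\medskip\noindent{\bf Result 1.} {\em Let $d\geq1$ and $m>0$. Then $e(\alpha)=0$ for $\alpha\geq1/2$, while for $\alpha<1/2$
\be
\frac{1-2\alpha}{8\km^2}\leq e(\alpha)\leq(1-2\alpha)\,e_0(0).
\ee
In an optimal sequence at $\alpha=1/2$, for every $\delta>0$, all but $o(N)$ bonds join a node with $|\mu_i^2-\kb|<\delta$ to a node with $\mu_j^2>1/\delta$.}\medskip

By a diagonal argument, the last statement holds for all but a fraction $\delta$ of the bonds when $\alpha<1/2$ is close enough to $1/2$, depending on $\delta$, $m$ and $d$. Since $e_0(1/2)>0$, the uniform cutoff fails already in an interval below half filling.

\section{Peierls instability in one dimension}
\label{sec:peierls}

In one dimension it fails at every filling. Take $n=\lfloor\alpha N\rfloor$ and fill the set $F$ of momenta $2\pi k/N$ with $-n/2<k\leq n/2$. The Fermi momentum is $p_F=\pi\alpha$. We modulate the masses as
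\be\label{eq:mod}
u_j=1+2\epsilon\cos(qj),\qquad q=2\pi n/N,
\ee
with $0<\epsilon\leq1/4$. The spectrum of $Y$ is that of $Y'=X^{1/2}uX^{1/2}$, where $X=\mu_0^2C$. Since $\sum_jV_j=0$, and $f(u)\leq(u-1)^2$ for $u\geq1/2$,
\be\label{eq:cost}
\tr f(Y)-\tr f(X)=\sum_jf(u_j)\leq4\epsilon^2N .
\ee

For any orthonormal vectors $v_1,\ldots,v_n$, Ky Fan's principle and the convexity and monotonicity of $f_+$ give
\be\label{eq:kyfan}
\sum_{j\leq n}f_+(y_j)\geq\sum_af_+(\langle v_a,Y'v_a\rangle).
\ee
We start from the plane waves in $F$. For $p=p_F-s\in F$ with $0<s<s_0=\min(p_F,\pi-p_F)$, the momentum $p-q$ lies outside $F$ when $N$ is large. We replace the plane wave $p$ by the top eigenvector of $Y'$ compressed to the two modes $p$ and $p-q$. Different pairs are disjoint, so the vectors remain orthonormal.

The $2\times2$ block has diagonal entries $x(p)$ and $x(p-q)$, and an off-diagonal entry of at least $b=\epsilon\,x(\pi)$. With $2\Delta=x(p)-x(p-q)\geq0$, its top eigenvalue exceeds $x(p)$ by at least
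\be
\sqrt{\Delta^2+b^2}-\Delta\geq\frac{b^2}{2\Delta+b}.
\ee
Here $\Delta\leq cs+O(1/N)$, with $c=\max|x'|$. The slope of $f_+$ above $x(p)$ is at least $1-1/x_F-o(1)$. We integrate over $s$ with measure $ds/2\pi$ and combine Eqs.~(\ref{eq:fermi}), (\ref{eq:cost}) and (\ref{eq:kyfan}), to find
\be
2e-2e_0\leq4\epsilon^2-\frac{1-1/x_F}{4\pi c}\,b^2\log\Big(1+\frac{2cs_0}{b}\Big).
\ee
The gain is of order $\epsilon^2\log(1/\epsilon)$ and exceeds the cost for small $\epsilon$.

\medskip\noindent{\bf Result 2.} {\em Let $d=1$, $m>0$ and $0<\alpha<1$. Then $e(\alpha)<e_0(\alpha)$. Every sufficiently weak modulation (\ref{eq:mod}), of wavelength $N_v/N_h$, lowers the loss by an amount proportional to the volume.}

\section{Optimality of the momentum cutoff}
\label{sec:cutoff}

From now on $d\geq2$. We define
\begin{gather}
T=1+\sqrt{1+\kb/\mu_0^2},\nonumber\\
E_*=\tfrac32T\kappa_F,\qquad\chi=\mu_0^2E_*^{d/2-1},
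\end{gather}
and assume that
\be\label{eq:cond}
E_*\leq1,\qquad288\,T\chi\leq1 .
\ee

These conditions hold when $m$ and $\alpha$ are small. Indeed, $\kappa_F\leq m^2+d\pi^2\alpha^{2/d}$ then tends to zero. From $\kappa_F<\mu_0^2\leq\km$ it follows that $E_*\to0$ and that $T\mu_0^2$ stays bounded, which settles $d\geq3$. For $d=2$, the second integral in Eq.~(\ref{eq:mu0}) diverges logarithmically as $\kappa_F\to0$. Hence $\mu_0\to0$ and $T\chi=T\mu_0^2\to0$.

Appendix~\ref{app:dos} shows that the density of states of $\kappa(p)$ is at most $\chi/\mu_0^2$ below $E_*$. In particular $x_F\alpha\leq\chi\leq1/10$. It also bounds the Lindhard function, for all $q$ and $0<\kappa_*\leq\kappa_F$, by
\be\label{eq:lindhard}
\int_{\kappa(p)<\kappa_*<\kappa(p+q)}\frac{\mu_0^2}{\kappa(p+q)-\kappa(p)}\leq\chi .
\ee

\subsection{Twisted boundary conditions}

Accidental small gaps in a finite volume can be avoided by averaging over boundary conditions. For $\theta\in[0,2\pi/L)^d$, let $X_\theta$ have the lattice plane waves as eigenvectors, with eigenvalues $x(p+\theta)$. Put $Y=u^{1/2}X_\theta u^{1/2}$ and
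\be
\Omega_\theta(u)=\tr f(\min(Y,x_F)).
\ee
A bar denotes the average over $\theta$, which turns $N^{-1}\sum_p$ into $\int_p$ exactly. For example, $\Ob(1)=N[2e_0+\alpha f(x_F)]$.

We have $e^{-c/L}X_0\leq X_\theta\leq e^{c/L}X_0$, with $c$ depending on $m$ and $d$ only. Each $\log y_j$ thus moves by at most $c/L$, and $|\Omega_\theta(u)-\Omega_0(u)|\leq cx_FN/L$ for all $u$. By Eq.~(\ref{eq:grand}),
\be\label{eq:reduce}
2\D\geq2Ne_0+\Ob(u)-\Ob(1)-o(N),
\ee
uniformly in $M$ and $W$. It remains to show that $u=1$ minimises $\Ob$.

\subsection{Removing heavy and light nodes}

Suppose that the entries $u_i$ on a set $S$ have a common value $s$, which is varied. The eigenvalues $y_j$ and eigenvectors $v_j$ of $Y$ can be chosen analytic in $s$ \cite{Kato}, and $s\,dy_j/ds=y_j\sum_{i\in S}|v_j(i)|^2$. Hence, for almost every $s$,
\be\label{eq:deriv}
s\frac{d\Omega_\theta}{ds}=\sum_{i\in S}\varphi(Y)_{ii},\qquad\varphi(y)=(y-1)1_{y<x_F}.
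\ee
For all $y>0$ one has
\be\label{eq:phi}
-\frac{1}{4y}\leq\varphi(y)\leq\frac{2y}{1+y/x_F}-1 .
\ee

First consider the profiles $\min(u_i,s)$ with $s\geq T$, and $S=\{i:u_i>s\}$. On $S$ the average of $(Y^{-1})_{ii}$ is $\kb/(\mu_0^2s)$. Integrating the lower bound in Eq.~(\ref{eq:phi}) over $s$ gives
\be\label{eq:heavy}
\Ob(u)\geq\Ob(\min(u,T))-\frac{\kb}{4T\mu_0^2}\,\#\{i:u_i>T\}.
\ee
Even a diverging mass can hence gain only a bounded amount over the value $T$.

Next consider $u^{(s)}=\max(u,s)$ with $s\leq2/5$, and $S=\{i:u_i<s\}$. A site in $S$ carries the smallest entry of the profile. Since the inverse reverses operator inequalities,
\begin{align}
\Big(\frac{Y}{1+Y/x_F}\Big)_{ii}&=s\big[(X_\theta^{-1}+u^{(s)}/x_F)^{-1}\big]_{ii}\nonumber\\
&\leq s\big[(X_\theta^{-1}+s/x_F)^{-1}\big]_{ii}.
\end{align}
We average over $\theta$ and split the momentum integral at the Fermi surface. The result is at most
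\be
s\int_{x<x_F}x(p)+x_F\alpha=s(1-\alpha)+x_F\alpha\leq\frac12 .
\ee
By Eq.~(\ref{eq:phi}) the averaged derivative (\ref{eq:deriv}) is nonpositive, so that
\be\label{eq:light}
\Ob(u)\geq\Ob(\max(u,2/5)).
\ee

\subsection{Response of the Fermi sea}

We may now assume $2/5\leq u_i\leq T$. We drop the label $\theta$ and write $\tilde V=X^{1/2}VX^{1/2}$, so that $Y$ has the spectrum of $X+\tilde V$. Note that
\be
f(y)-f(\min(y,x_F))=\int(y-t)_+\,d\omega(t),
\ee
where $\omega$ is the probability measure with an atom $1-1/x_F$ at $x_F$ and density $t^{-2}$ above it. With $\Pi=1_{X>t}$, we define
\be
{\cal R}_t=\tr(X+\tilde V-t)_+-\tr(X-t)_+-\tr\Pi\tilde V .
\ee
All functions of $X$ have a constant diagonal, and hence
\begin{align}
\Omega_\theta(u)-\Omega_\theta(1)={}&\sum_if(u_i)-\int{\cal R}_t\,d\omega(t)\nonumber\\
&+\frac1N\sum_{p:\,x\leq x_F}(x-1)\sum_iV_i .\label{eq:expand}
\end{align}
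The last term averages to zero by Eq.~(\ref{eq:mu0}).

To bound ${\cal R}_t$ we follow the decomposition of Ref.~\cite{FLLS}. Let $Q=1_{X+\tilde V>t}-\Pi$ and $\Pi^\perp=1-\Pi$. The particle and hole parts,
\be
Q_+=\Pi^\perp Q\Pi^\perp,\qquad Q_-=-\Pi Q\Pi,
\ee
satisfy $0\leq Q_+\leq\Pi^\perp$, $0\leq Q_-\leq\Pi$ and $Q^2=Q_++Q_-$. Therefore
\be\label{eq:Rt}
{\cal R}_t=\tr\tilde VQ-{\cal K},\qquad{\cal K}=\tr|X-t|Q^2 .
\ee
We split $\tr\tilde VQ$ into diagonal and off-diagonal blocks. Below, $\kappa_*=\mu_0^2/t\leq\kappa_F$.

\subsubsection*{1. Diagonal blocks}

These contribute at most $\sum_i[V_i^+\rho_+(i)+V_i^-\rho_-(i)]$, where $V_i^\pm=\max(\pm V_i,0)$ and $\rho_\pm(i)=\|Q_\pm^{1/2}X^{1/2}\delta_i\|^2$. We use Rumin's method, with the weight
\be
w=|X-t|/X=|1-\kappa/\kappa_*| .
\ee
Let $\rho_\pm^\epsilon(i)=\|Q_\pm^{1/2}1_{w>\epsilon}X^{1/2}\delta_i\|^2$. Then
\be\label{eq:layer}
\sum_i\int_0^\infty\rho_\pm^\epsilon(i)\,d\epsilon=\tr|X-t|Q_\pm .
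\ee
The triangle inequality and $(a+b)^2\leq\frac98a^2+9b^2$ give
\be\label{eq:tri}
\rho_\pm(i)\leq\tfrac98\rho_\pm^\epsilon(i)+9\,{\cal N}_\pm(\epsilon),
\ee
where ${\cal N}_+=(\Pi^\perp1_{w\leq\epsilon}X)_{ii}$ and ${\cal N}_-=(\Pi1_{w\leq\epsilon}X)_{ii}$.

We need this for $0\leq\epsilon\leq\frac32V_i^\pm$. For particles, the shell is $\kappa_*\leq\kappa\leq(1+\epsilon)\kappa_*\leq E_*$, and hence $\overline{\cal N}_+\leq\chi\epsilon$. For holes, the shell is $(1-\epsilon)\kappa_*\leq\kappa<\kappa_*$. Here $\epsilon\leq9/10$ because $u_i\geq2/5$, and hence $\overline{\cal N}_-\leq\chi\epsilon/(1-\epsilon)\leq10\chi\epsilon$.

We integrate Eq.~(\ref{eq:tri}) over this range of $\epsilon$, divide by $3/2$, sum over $i$ and use Eq.~(\ref{eq:layer}). On average, the diagonal blocks contribute at most
\be\label{eq:diag}
\tfrac34\overline{\cal K}+68\,\chi\sum_iV_i^2 .
\ee

\subsubsection*{2. Off-diagonal blocks}

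Let $p$ run over the modes with $x=x(p+\theta)>t$, and $p'$ over those with $x'=x(p'+\theta)\leq t$. Then ${\cal K}\geq\sum_{p,p'}(x-x')|Q_{pp'}|^2$, and so
\be
2\Big|\sum_{p,p'}\tilde V_{p'p}Q_{pp'}\Big|\leq\frac{\cal K}{4}+4\sum_{p,p'}\frac{xx'\,|\hat V(p'-p)|^2}{x-x'} .
\ee
The Fourier coefficients are normalised such that $N\sum_q|\hat V(q)|^2=\sum_iV_i^2$. Since $xx'/(x-x')=\mu_0^2/(\kappa'-\kappa)$, Eq.~(\ref{eq:lindhard}) bounds the average by
\be\label{eq:off}
\tfrac14\overline{\cal K}+4\chi\sum_iV_i^2 .
\ee

\subsection{Masses and spectrum of optimal machines}

Equations (\ref{eq:Rt}), (\ref{eq:diag}) and (\ref{eq:off}) give $\overline{\cal R}_t\leq72\chi\sum_iV_i^2$ for all $t\geq x_F$. Furthermore $f(u_i)\geq V_i^2/(2T)$ for $u_i\leq T$. By Eqs.~(\ref{eq:expand}) and (\ref{eq:cond}), profiles with $2/5\leq u_i\leq T$ therefore obey
\be
\Ob(u)-\Ob(1)\geq\frac{1}{4T}\sum_iV_i^2 .
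\ee
An arbitrary profile is brought into this range by Eqs.~(\ref{eq:heavy}) and (\ref{eq:light}). A node with $u_i>T$ then contributes $[(T-1)^2-\kb/\mu_0^2]/(4T)=1/(4T)$, and a node with $u_i<2/5$ contributes $(3/5)^2/(4T)$. With Eq.~(\ref{eq:reduce}), every machine satisfies
\be\label{eq:main}
\frac{\D}{N}\geq e_0(\alpha)+\frac{1}{8TN}\sum_i\min\Big(V_i^2,\frac13\Big)-o(1).
\ee

Finally, consider an optimal sequence. By Eq.~(\ref{eq:main}), $V_i=o(1)$ outside a set $S$ of size $o(N)$. Let $\lambda_j$ and $\kappa_j$ be the eigenvalues of $K$ and $K_\phi$, in increasing order. The matrix $K$ differs from $\mu_0^2+o(1)$ by a negative term of rank at most $n$ and a term of rank at most $|S|$. Weyl's inequalities give $\lambda_j=\mu_0^2+o(1)$ for $n+|S|<j\leq N-|S|$. By von Neumann's inequality, $2\D\geq\sum_jf(\lambda_j/\kappa_j)$. The indices just listed already contribute $2Ne_0+o(N)$ to this sum, so those with $j\leq n$ contribute $o(N)$. We have shown the following.

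\medskip\noindent{\bf Result 3.} {\em For each $d\geq2$ there is an $\epsilon_d>0$ such that the conditions (\ref{eq:cond}) hold for $0<m\leq\epsilon_d$ and $0<\alpha\leq\epsilon_d$. Whenever they hold, $e(\alpha)=e_0(\alpha)$, and the bound (\ref{eq:main}) is valid uniformly in $M$ and $W$. In every optimal sequence, apart from $o(N)$ nodes and $o(N)$ eigenvalues,
\be
\mu_i^2=\mu_0^2+o(1),\qquad
\lambda_j=o(1)+\begin{cases}\kappa_j,&j\leq n,\\ \mu_0^2,&j>n.\end{cases}
\ee}

\section{Conclusion}
\label{sec:conclusion}

We have studied whether a Gaussian RBM that is free to choose a mass on each node regulates a free lattice field in momentum space. Let $(0,\alpha_c)$ be the largest interval starting at zero on which $e=e_0$. Results 1--3 give $\alpha_c=0$ for $d=1$, and $0<\alpha_c<1/2$ for a sufficiently light field in $d\geq2$. At small filling the regulator of Ref.~\cite{Aarts} is then selected by the likelihood, without being built into the architecture. At half filling, the same likelihood and the same data select real-space decimation. The number of hidden nodes hence decides the type of coarse graining as well as its scale.

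Several points remain open. Result 3 does not cover heavy fields, and its constants are far from optimal. This is especially so in two dimensions, where $\chi$ decreases only logarithmically. We have not located $\alpha_c$, shown that there is only one transition, or identified the optimal profile in one dimension below half filling. Convexity of $e(\alpha)$ comes from placing different machines in different regions, which suggests looking for coexisting cutoff and decimated domains at intermediate filling. Finally, our results concern global optima, and we have not shown that gradient-based training reaches them.

\appendix

\section{Thermodynamic limit}
\label{app:limit}

Divide the lattice into $\lfloor L/R\rfloor^d$ cubes of side $R$ and $o(N)$ single sites. Delete from the target action the terms $(\phi_i-\phi_j)^2$ on all bonds not inside a cube. The resulting kernel satisfies $m^2\leq K'\leq K_\phi$, and
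\be
\eta\equiv\frac1N\log\frac{\det K_\phi}{\det K'}\leq\frac{\tr(K_\phi-K')}{m^2N}\leq\frac{2d}{m^2R}+o(1).
\ee
Let $\D_k$ be the infimum of the loss for one cube with $k$ hidden nodes. Let $e_R(\alpha)$ be the lower convex envelope of the points $(k/R^d,\D_k/R^d)$, $0\leq k\leq R^d$. It is nonincreasing and lies between 0 and $c_0=f(m^2/\km)/2$, as the choice $M=m^2$, $W=0$ shows.

Since $C\leq K'^{-1}$, the loss of any machine for $K_\phi$ exceeds its loss for $K'$ by at most $N\eta/2$. We place independent machines on the cubes, mixing two values of $k$, and take $\mu_i^2=m^2$ on the single sites. This gives
\be
\limsup_{L\to\infty}\frac1N\inf\D\leq e_R(\alpha)+\frac{d}{m^2R}.
\ee

For the converse, choose $\zeta\geq1$ such that $-f(\zeta)/2$ is the slope of a supporting line of $e_R$ at $\alpha$. Then $f(\zeta)\leq2c_0/\alpha$, so $\zeta$ is bounded independently of $R$. At fixed $M$, replacing $K_\phi$ by $K'$ increases every $\log y_j$, by $N\eta$ in total. The right-hand side of Eq.~(\ref{eq:grand}) thus changes by at most $\zeta N\eta$. For $K'$ it is a sum of nonnegative terms over the blocks, and each cube contributes at least
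\be
\min_k[2\D_k+kf(\zeta)]=R^d[2e_R(\alpha)+\alpha f(\zeta)].
\ee
Hence
\be
\liminf_{L\to\infty}\frac1N\inf\D\geq e_R(\alpha)-\frac{\zeta d}{m^2R}.
\ee
Letting $R\to\infty$ shows that $e(\alpha)$ exists and equals $\lim_Re_R(\alpha)$. In particular it is convex.

\section{Density of states}
\label{app:dos}

For $0\leq s\leq1$, let $\kappa_s(p)=(1-s)\kappa(p)+s\kappa(p+q)$. After a shift of $p$, taken in $[-\pi,\pi]^d$,
\be
\kappa_s=m^2+\sum_\nu\big[2(1-r_\nu)+z_\nu^2\big],
\ee
with $r_\nu=|1-s+se^{iq_\nu}|\leq1$ and $z_\nu=2\sqrt{r_\nu}\sin(p_\nu/2)$. Where $\kappa_s\leq E_*\leq1$, we have $r_\nu\geq1/2$ and $z_\nu^2\leq1$, so that
\be
dz_\nu/dp_\nu=\sqrt{r_\nu-z_\nu^2/4}\geq1/2 .
\ee
On this region the measure $d^dp/(2\pi)^d$ is at most $\pi^{-d}d^dz$. For $d\geq2$, the density of $\kappa_s$ below $E_*$ is therefore at most
\be
\frac{E_*^{d/2-1}}{\pi^{d/2}\Gamma(d/2)}\leq\frac{\chi}{\mu_0^2}.
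\ee
The case $s=0$ is the density of states of $\kappa$.

Now draw $s$ uniformly from $[0,1]$ as well. The probability that $|\kappa_s(p)-\kappa_*|<\delta$, divided by $2\delta$, is at most $\chi/\mu_0^2$ for small $\delta$. At fixed $p$ with $\kappa(p)<\kappa_*<\kappa(p+q)$, the same ratio tends to $1/[\kappa(p+q)-\kappa(p)]$ as $\delta\to0$. Fatou's lemma gives Eq.~(\ref{eq:lindhard}).

\end{document}
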